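# Optimal LQG Cost under a Vanishing Probabilistic Risk Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal average quadratic cost of a linear Gaussian system grows when the average probability that an output crosses a limit must stay below δ and δ → 0. The optimum is taken over all causal policies. Linear state feedback becomes infeasible at a positive δ, but the problem itself remains feasible, and its cost is of order δ⁻²ʳ log(1/δ), where r is the multiplicity of the plant's zero at z = 1. We find the exact leading constant unless the plant has both a zero at 1 and another zero on the unit circle. The constant combines a Bernoulli number with a back-off that exceeds the standard deviation of the prediction error exactly when the plant has a real zero larger than 1. It follows that affine feedback is asymptotically optimal if and only if there is no zero at 1 and none outside the closed unit disc.

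## I. Introduction

The linear quadratic regulator (LQR) places no limit on how often the state enters an undesirable region. Naha and Dey [1] therefore add a constraint: the long-run average probability that a linear function of the state exceeds a threshold may not be larger than δ. This function could be the position or the speed of an unmanned aerial vehicle (UAV). They then search for a linear gain by policy gradient methods.

In safety applications δ is small, and a designer would like to know what each further factor of ten will cost. Linear gains cannot answer this question, since none is feasible below a certain δ. We answer it over all causal policies. For the UAV model of [1], the cost of the constraint used there grows like log(1/δ), whereas the cost of a speed limit grows like δ⁻² log(1/δ).

### A. Related Work

Schildbach, Goulart and Morari [2] compute the best linear gain under stationary chance constraints, as well as the smallest δ that a linear gain can meet. Occupation measures lead to similar semidefinite programs [3], and linear controllers remain the benchmark in recent work on safe learning [4]. When risk is measured by a predictive variance, the optimal policy is affine [5]. Small violation probabilities are analyzed for static programs in [6]. The link between small escape probabilities and deterministic games goes back at least to [7].

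Zeros are a classical source of performance limits. Every zero outside the unit disc raises the minimum output variance [8] and enters the $L_p$ lower bounds of [9]. For one-sided specifications, the special role of real positive modes is known from controllability with positive inputs [10] and from limits on overshoot [11]. We also use the idea of null controllability with vanishing energy [12], and the zero-counting method behind the optimality of the rectangle quadrature rule [13], [14]. To our knowledge, the small-δ behavior of the problem in [1] has not been determined before.

### B. Our Approach and Contributions

We separate two questions. The first is how far below the threshold the output must usually stay. The second is what it costs to keep it there. Our contributions are as follows.

1. We identify the necessary and sufficient distance, $\gamma\sqrt{2\log(1/\delta)}$, and describe how $\gamma$ depends on the zeros (Theorem 1, Lemmas 4 and 5).
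2. We prove that the optimal cost satisfies
$$J^*(\delta)\sim\frac{|\mathsf B_{2r}|}{(2r)!}\,\frac{2\gamma^2}{h^2}\,\frac{\log(1/\delta)}{\delta^{2r}},$$
where $\mathsf B_{2r}$ is a Bernoulli number and $h$ is a low-frequency gain of the LQR loop. In the exceptional case named in the abstract, we obtain this up to an explicit constant factor (Theorem 2).
3. We compute the asymptotic loss of affine feedback for every plant (Corollary 1). It can be arbitrarily large with two states.

### C. Organization

Section II states the problem, and Section III constructs a nonlinear policy. Section IV contains the results, which Section V evaluates on four examples. Section VI concludes. The longer proofs are in the appendices.

### D. Notations

**Table I: Notations**

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\langle a_k\rangle$ | $\limsup_{T}T^{-1}\sum_{k<T}\mathrm E[a_k]$ for $a_k\ge0$; an event stands for its indicator |
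| $\bar\Phi$ | Standard normal tail function |
| $\chi^2_D$ | Chi-squared variable with $D$ degrees of freedom |
| $\mathbb T$, $dx$, $\boldsymbol\delta_x$ | The circle $\mathbb R/\mathbb Z$, its Lebesgue measure, the unit mass at $x$ |
| $\hat\nu(j)$ | $\int e^{-2\pi ijx}\,d\nu(x)$ |
| $\beta_r$ | $\lvert\mathsf B_{2r}\rvert/(2r)!$; thus $\beta_0=1$, and $\beta_r=\sum_{j\ne0}(2\pi j)^{-2r}$ for $r\ge1$ |
| $C,C_0,C_1,\dots$ | Constants independent of δ |

## II. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+\Sigma_w^{1/2}\omega_k,\qquad y_k=q^Tx_k,\tag{1}$$
with fixed $x_0\in\mathbb R^n$ and independent $\omega_k\sim\mathcal N(0,I)$. A policy chooses $u_k$ from $x_0,\dots,x_k$ and an independent random seed. For a threshold $\epsilon>0$, set
$$J=\langle x_k^TQx_k+u_k^TRu_k\rangle,\qquad J_c=\langle y_{k+1}\ge\epsilon\rangle,\qquad J^*(\delta)=\inf\{J:J_c\le\delta\}.\tag{2}$$
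This is the problem of [1] with its linear risk function. We use upper limits so that every policy is admitted.

**Assumption 1.** The pair $(A,B)$ is stabilizable, the matrices $Q,R,\Sigma_w$ are positive definite, and $q^T(zI-A)^{-1}B\not\equiv0$.

Let $d\ge1$ be the least integer with $b^T=q^TA^{d-1}B\ne0$. The predicted output $v_k=q^TA^dx_k+b^Tu_k$ satisfies
$$y_{k+d}=v_k+\sigma Z_k,\qquad \sigma^2=\sum_{j=0}^{d-1}q^TA^j\Sigma_w(A^j)^Tq,\tag{3}$$
where $Z_k$ is standard normal and independent of the information at time $k$. We write $\bar\sigma^2$ for the infimum of the stationary variance of $y$ over stabilizing gains $u=-Kx$.

### A. Zero Structure

We use two descriptions of the plant. For the first, let $S$ be the stabilizing Riccati solution, $\Omega=R+B^TSB$, and $K_0=\Omega^{-1}B^TSA$. In terms of $\tilde u_k=\Omega^{1/2}(u_k+K_0x_k)$,
$$v_k=(H\tilde u)_k+v^0_k,\qquad H(z)=z^dq^T(zI-A+BK_0)^{-1}B\Omega^{-1/2}.\tag{4}$$
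Here $H$ is a stable causal filter started at rest, and $v^0$ is the predicted output under the LQR. Thus $v_k^0$ has bounded second moment and $\mathrm Ev_k^0\to0$. Define $r\ge0$ and $h>0$ by
$$|H(z)|\sim h\,|z-1|^r\qquad(z\to1).\tag{5}$$

For the second description, write $u=b(v-q^TA^dx)/|b|^2+u'$ with $u'\perp b$, and regard $(v,u')$ as the input. Factor out the subspace of states that are stabilizable by $u'$ when $v=0$. The quotient splits as
$$\xi_{k+1}=F\xi_k+gv_k+G\omega_k,\qquad \xi'_{k+1}=F'\xi'_k+g'v_k+G'\omega_k.\tag{6}$$
The eigenvalues of $F$ lie in $|z|>1$ and those of $F'$ on $|z|=1$. Either block may be absent. By Assumption 1, $G$ has full row rank, and the pair $\bar F=\operatorname{diag}(F,F')$, $\bar g=(g;g')$ is controllable. When constructing policies, we fix a linear feedback for $u'$ that stabilizes the factored subspace. Then $(x,u)$ is a stable linear filter of $(\xi,\xi',v,\omega)$.

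The *zeros* are the points where $\left[\begin{smallmatrix}zI-A&-B\\ q^T&0\end{smallmatrix}\right]$ loses row rank. Row and column operations invertible on $|z|\ge1$ reduce this matrix both to $\operatorname{diag}(I,H(z))$ and to $[\operatorname{diag}(I,zI-\bar F)\ \ 0]$. In that region, therefore, the zeros are the common zeros of the entries of $H$, and also the eigenvalues of $\bar F$, with the same multiplicities. Let $s$ be the number of zeros on the unit circle other than 1, counted with multiplicity.

## III. Nonlinear Policy under Study

### A. Back-off Constant

Put $\zeta_k=F\xi_k+gv_k$, $\Lambda=(F^T)^{-1}$, $c_j(p)=-p^TF^{-j}g$ and $c(p)=\sum_{j\ge1}c_j(p)$. Then $c_j(\Lambda p)=c_{j+1}(p)$, and (6) gives
$$p^T\zeta_k+p^TG\omega_k=c_1(p)\,v_{k+1}+(\Lambda p)^T\zeta_{k+1}.\tag{7}$$
Define
$$\mathcal C=\{p:c_j(p)\ge0\text{ for all }j\ge1\},\qquad \mathcal C_1=\{p\in\mathcal C:c(p)=1\}.$$
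By controllability, $\sum_j|c_j(p)|$ is a norm. Hence $\mathcal C$ is a pointed, $\Lambda$-invariant convex cone, and $\mathcal C_1$ is compact, possibly empty. On $\mathcal C$, let $M_0=0$ and
$$M_{t+1}(p)=\sup\sum_i\sqrt{|G^Tp_i|^2+\big(\sigma c_1(p_i)+M_t(\Lambda p_i)\big)^2},\tag{8}$$
where the supremum is over finite decompositions $p=\sum_ip_i$ in $\mathcal C$. These functions are positively homogeneous and nondecreasing in $t$. The *back-off constant* is
$$\gamma=\sup\big(\{\sigma\}\cup\{M_t(p):t\ge0,\ p\in\mathcal C_1\}\big).\tag{9}$$

### B. Episodic Policy

Fix a depth $t$ and a mesh $\eta>0$. Consider the finite tree of strings $\alpha=(a_0,\dots,a_{j-1})$ with $0\le j\le t$, $a_i\in\eta\mathbb Z^n$ and $\sum|a_i|^2\le1$. Write $|\alpha|=j$ and $\rho(\alpha)=(1-\sum|a_i|^2)^{1/2}$, and let $\alpha a$ be $\alpha$ extended by $a$. The leaves are the strings of length $t$.

Numbers $v(\alpha)$ at the nonempty strings generate states by
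$$\zeta(\emptyset)=0,\qquad \zeta(\alpha a)=F(\zeta(\alpha)+Ga)+g\,v(\alpha a).$$
We call them a *plan of level $\mu_1$* if
$$v(\alpha)\le\mu_1-\sigma\rho(\alpha)\tag{10}$$
at every nonempty string, and every leaf state lies in the convex cone $\mathcal K$ generated by $F^{-j}g$, $j\ge1$. A state lies in $\mathcal K$ exactly when finitely many nonpositive inputs steer it to zero. The bound (10) relaxes as the observed noise becomes more improbable.

**Algorithm 1: Episodic policy** (given a plan, a scale $L>0$, and $\eta'>0$)

1. Recover each $\omega_k$ from the states. Write $\omega_k=La_k+e_k$, where $a_k\in\eta\mathbb Z^n$ rounds each coordinate of $\omega_k/L$ toward zero.
2. Cancel the effect of each $e_k$ on $\xi$ by a fixed linear deadbeat law.
3. If $a_{k_0}\ne0$ and $k_0$ belongs to no earlier episode, open an episode consisting of the times $k_0,\dots,k_0+t-1$. It keeps its own copy of the $\xi$ equation, driven by its own inputs and by the terms $La_k$ of these times.
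4. At time $k_0+j$, $1\le j\le t$, the episode's input is $L\,v(a_{k_0},\dots,a_{k_0+j-1})$. Afterwards it brings its copy to zero with $L$ times a finite string of nonpositive inputs, fixed for each leaf. If the observed string leaves the tree, the episode uses the deadbeat law from then on.
5. Let $v^{(1)}_k$ be the sum of all inputs from steps 2 to 4.
6. Fix vectors $l_1,\dots,l_{D_2}$ with $\sum|l_j|^2\le\eta'^2$ such that the inputs $l_j^Te$ steer $(\xi,\xi')=(0,e)$ to zero for every $e$. Set $v^{(2)}_k=\sum_jl_j^T(g'v^{(1)}_{k-j}+G'\omega_{k-j})$.
7. Apply $v_k=v_k^{(1)}+v_k^{(2)}$.

Terms with negative time index are zero. Lemma 2(i) below supplies the $l_j$, and Lemma 3 supplies the plan.

## IV. Analytical Results

Assumption 1 holds throughout. We begin with two standard facts in the form we need.

**Lemma 1.** Every policy satisfies $\langle|\tilde u_k|^2\rangle\le J$. Equality holds for bounded trajectories of the noise-free system.

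*Proof.* Assume $J<\infty$, and let $f_k$ be the stage cost. Completing the square gives
$$\sum_{k<T}\mathrm E|\tilde u_k|^2=\sum_{k<T}\mathrm Ef_k+\mathrm E[x_T^TSx_T]-x_0^TSx_0-T\operatorname{tr}(S\Sigma_w).$$
Without noise, this proves the second claim. The finite-horizon Riccati matrices converge to $S>0$. So for each $\eta>0$ there is a $t$ with $\mathrm E[x_T^TSx_T]\le(1+\eta)\sum_{k=T}^{T+t}\mathrm Ef_k$ for all $T$. Hence $\langle|\tilde u_k|^2\rangle\le(1+\eta)J$. ∎

**Lemma 2 (Minimum variance).** Let $\Gamma=\sum_{j\ge1}F^{-j}g(F^{-j}g)^T$ and $\ell_j=-G^T\Gamma^{-1}F^{-j}g$.

(i) The least energy $\sum v_j^2$ that steers $(\xi,\xi')$ to zero in $D$ noise-free steps has a limit of at most $\xi^T\Gamma^{-1}\xi$ as $D\to\infty$. The minimizing inputs are linear in the state.

(ii) $\bar\sigma^2=\sigma^2+\sum_{j\ge1}|\ell_j|^2$.

*Proof.* See Appendix II. ∎

The first theorem locates $\gamma$ between $\sigma$ and $\bar\sigma$.

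**Theorem 1 (Back-off and zeros).** We have $\sigma\le\gamma\le\bar\sigma$. Moreover:

(i) $\gamma=\bar\sigma$ if and only if there is no zero in $|z|>1$.

(ii) $\gamma=\sigma$ if and only if there is no real zero in $(1,\infty)$.

(iii) If the only zero in $|z|>1$ is a simple real zero $a>1$, then
$$\gamma=\frac{\sigma+a\bar\sigma}{1+a}.$$

*Proof.* See Appendix III. ∎

**Remark 1.** Negative and nonreal zeros outside the disc can make the minimum variance arbitrarily large. By (ii), they do not increase $\gamma$ at all unless a real zero larger than 1 is also present.

The next three lemmas show that $\gamma$ is both sufficient and necessary.

**Lemma 3 (Existence of plans).** For every $\mu_1>\gamma$ there is a depth $t$ such that a plan of level $\mu_1$ exists for every mesh $\eta$.

*Proof.* See Appendix IV. ∎

**Lemma 4 (Sufficient back-off).** Let $\mu>\gamma$ and $x_0=0$. There are parameters for Algorithm 1 and constants $C,D$ such that, for all $L>0$ and $k\ge0$,
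$$\mathrm E[|x_k|^2+|u_k|^2]\le C,\qquad \mathrm P\{y_{k+d}\ge\mu L\}\le \mathrm P\{\chi_D^2>L^2\}.$$

*Proof.* See Appendix V. ∎

**Lemma 5 (Necessary back-off).** Consider policies indexed by δ with $J_c\le\delta$ and $J\le\delta^{-C}$ for small δ. Let $L=\sqrt{2\log(1/\delta)}$, $t=\lceil L^3\rceil$ and $0<\mu<\gamma$. There are deterministic weights $\theta_0,\dots,\theta_t\ge0$ with sum 1 such that $\bar v_k=\sum_j\theta_jv_{k+j}$ satisfies
$$\langle\bar v_k>-\mu L\rangle\to0\qquad(\delta\to0).$$

*Proof.* See Appendix VI. ∎

If $r\ge1$, the output has long-run mean zero under every policy of finite cost. A negative offset must then be compensated during the rare violations. The following lemma shows that equal and equally spaced compensations are cheapest. It is a one-sided, smoothed form of the optimality of the rectangle rule [13], [14]. For a finite signed measure $\nu$ on $\mathbb T$ and $\tau>0$, define the seminorm
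$$\|\nu\|_\tau^2=\sum_{j\ne0}e^{-\tau j^2}(2\pi j)^{-2r}|\hat\nu(j)|^2.$$

**Lemma 6 (Equal spacing).** Let $r\ge1$. Suppose $\nu=\nu_+-\nu_--dx$ has total mass zero, where $\nu_\pm\ge0$ and $\nu_+$ is supported on at most $m$ points. Then
$$\|\nu\|_\tau\ge\sqrt{\beta_r}\,m^{-r}-\varepsilon(\tau),$$
where $\varepsilon(\tau)$ depends only on $\tau$ and $r$ and tends to zero with $\tau$.

*Proof.* See Appendix VII. ∎

We can now state the main result.

**Theorem 2 (Optimal cost).** Problem (2) has a feasible policy of finite cost for every $\delta\in(0,1)$. With $c^*=2\beta_r\gamma^2/h^2$,
$$c^*\le\liminf_{\delta\to0}\frac{\delta^{2r}J^*(\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\delta^{2r}J^*(\delta)}{\log(1/\delta)}\le(s+1)^{2r}c^*.$$
In particular, $J^*(\delta)\sim c^*\delta^{-2r}\log(1/\delta)$ if $r=0$ or $s=0$.

*Proof.* See Appendix VIII. ∎

**Remark 2.** For $r\ge1$, the policy in the proof violates the constraint deliberately and periodically, by amounts of order $\delta^{-1}\sqrt{\log(1/\delta)}$. With a uniformly random phase, it satisfies $\mathrm P\{y_k\ge\epsilon\}\le\delta$ at every sufficiently large $k$. Theorem 2 therefore also holds under this stronger constraint.

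### A. Comparison with Affine Feedback

Let $J_{\rm aff}(\delta)$ be the optimal cost over policies $u_k=-Kx_k+u_{\rm c}$ with $K$ stabilizing and $u_{\rm c}$ constant, optionally with i.i.d. Gaussian exploration noise. The policies analyzed in [1] have $u_{\rm c}=0$.

**Corollary 1.** If $r=0$, then $J_{\rm aff}(\delta)/J^*(\delta)\to\bar\sigma^2/\gamma^2$. If $r\ge1$, no affine policy is feasible for $\delta<\bar\Phi(\epsilon/\bar\sigma)$. Hence affine feedback is asymptotically optimal if and only if there is no zero at 1 and none in $|z|>1$.

*Proof.* Under an affine policy, $y_k$ has a Gaussian limit law. Its variance is at least $\bar\sigma^2$, and its mean is $H(1)\tilde u_\infty$, where $\tilde u_\infty=\lim\mathrm E\tilde u_k$. For $\delta<1/2$, feasibility thus requires
$$H(1)\tilde u_\infty\le\epsilon-\bar\sigma\,\bar\Phi^{-1}(\delta).$$
If $r\ge1$, the left side is zero. If $r=0$, Lemma 1 gives $J_{\rm aff}\ge(2\bar\sigma^2/h^2-o(1))\log(1/\delta)$. Gains of nearly minimum variance, centered at the equilibrium produced by a constant $\tilde u$ parallel to $H(1)^T$, give the matching upper bound. Now apply Theorems 1 and 2. ∎

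**Remark 3.** By Theorem 2, the infimum of the penalized cost $J+\lambda J_c$ used in [1] is of order $(\lambda^{2r}\log\lambda)^{1/(2r+1)}$ as $\lambda\to\infty$. Over linear gains it is of order $\lambda$.

## V. Numerical Results

Table II evaluates the formulas for the plants of Appendix I. All entries are exact, and no simulation is involved. To find $h$, note from Lemma 1 that $|H(e^{i\varphi})|^{-2}$ is the least ratio of cost to output power in a noise-free steady state of frequency $\varphi$.

**Table II: Optimal cost as δ → 0**

| Plant | Zero | $\sigma^2$ | $\gamma^2$ | $\bar\sigma^2$ | $h^2$ | $J^*/\log(1/\delta)\sim$ | $\lim J_{\rm aff}/J^*$ |
|---|---|---|---|---|---|---|---|
| UAV, output of [1] | $-3/7$ | 5.05 | 5.05 | 5.05 | 3 | $101/30$ | 1 |
| UAV, speed limit | $1$ | 1 | 1 | 1 | 4 | $1/(24\delta^2)$ | infeasible |
| Two states, $a=-7$ | $-7$ | 2 | 2 | 50 | $64/3$ | $3/16$ | 25 |
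| Two states, $a=7$ | $7$ | 2 | 40.5 | 50 | 12 | $27/4$ | $100/81$ |

For the output used in [1], adding a constant to the linear policy is enough for asymptotic optimality. For a speed limit on the same vehicle, it does not even restore feasibility. The last two rows have the same $\sigma$ and $\bar\sigma$, so the difference in $\gamma$ is due to the sign of the zero. For any $a<-1$ the limiting ratio is $(1+a^2)/2$, which is unbounded in $a$.

## VI. Conclusion

The cost of a small violation probability is governed by the zeros of the constrained output. The zero at 1 fixes the order of growth, and real zeros larger than 1 raise the back-off. Any zero outside the closed unit disc makes affine feedback suboptimal at leading order. These results are asymptotic and concern one half-space constraint with a known model. The exact constant when both $r\ge1$ and $s\ge1$ is not determined here.

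## Appendix I: Parameters

The UAV of [1] has $A=\operatorname{diag}(A_1,A_1)$ and $B=\operatorname{diag}(B_1,B_1)$, with
$$A_1=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad B_1=\begin{bmatrix}0.125\\0.5\end{bmatrix}.$$
We take $Q=\operatorname{diag}(1,0.1,2,0.2)$, $R=I$ and $\Sigma_w=I$. The output of [1] has $q=(1,0.1,2,0.2)^T$, and the speed limit has $q=(0,1,0,0)^T$.

The two-state plant has $Q=I$, $R=1$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad q=\begin{bmatrix}-a\\1\end{bmatrix},\quad \Sigma_w=\operatorname{diag}(a^{-2},1).$$
For $|a|>1$, $\xi$ is the second state, $F=a$, $g=1$ and $G=(0,1)$.

## Appendix II: Proof of Lemma 2

(i) Let $e=(\xi;\xi')$ and $\bar\Gamma_D=\sum_{j=1}^D\bar F^{-j}\bar g(\bar F^{-j}\bar g)^T$. Steering to zero means $e+\sum_j\bar F^{-j}\bar gv_j=0$. For large $D$, the least-norm solution is linear in $e$ and has energy $e^Tp_D$, where $p_D=\bar\Gamma_D^{-1}e$.

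Since $\bar\Gamma_D^{-1}$ decreases, $p_D$ converges to some $\bar p=(p;p')$. For $D'\le D$ we have $p_D^T\bar\Gamma_{D'}p_D\le e^Tp_D$, and so
$$\sum_{j\ge1}(\bar p^T\bar F^{-j}\bar g)^2\le e^T\bar p.$$
Controllability gives $\bar p^T\bar F^{-j}\to0$, which forces $p'=0$. Thus $p^T\Gamma p\le e^T\bar p=\xi^Tp$, and
$$e^T\bar p\le2\xi^Tp-p^T\Gamma p\le\xi^T\Gamma^{-1}\xi.$$

(ii) Under a stabilizing gain, $v_k=\sum_{j\ge1}l_j^T\omega_{k-j}$ in the steady state, for some vectors $l_j$. Stability of $\xi$ requires $G+\sum_jF^{-j}g\,l_j^T=0$. The least-norm solution is $l_j=\ell_j$, so (3) gives the lower bound on $\bar\sigma^2$.

Conversely, cancel each noise term in (6) by the inputs from (i). For large $D$, this policy has finite cost $J$, and its output variance exceeds the claimed value by arbitrarily little. The LQR gain for the weights $(qq^T+\kappa Q,\kappa R)$ is stabilizing, and its output variance is larger by at most $\kappa J$. Let $\kappa\to0$. ∎

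## Appendix III: Proof of Theorem 1

Let $\sigma_j^2=\sigma^2+\sum_{i=1}^j|\ell_i|^2$, so that $\sigma_0=\sigma$ and $\sigma_j\uparrow\bar\sigma$. Consider the linear function $\bar M(p)=\sum_{j\ge1}c_j(p)\sigma_j$. The definitions give
$$G^Tp=\sum_jc_j(p)\ell_j,\qquad \sigma c_1(p)+\bar M(\Lambda p)=\sum_jc_j(p)\sigma_{j-1}.$$
The vector $(\ell_j,\sigma_{j-1})$ has length $\sigma_j$. For $p\in\mathcal C$, the triangle inequality therefore yields
$$\sqrt{|G^Tp|^2+(\sigma c_1(p)+\bar M(\Lambda p))^2}\le\bar M(p).$$
Induction in (8) gives $M_t\le\bar M$, and hence $\gamma\le\bar\sigma$.

(i) If $\xi$ is absent, then $\sigma=\gamma=\bar\sigma$. Otherwise $G\ne0$, and every tail of the sequence $F^{-j}g$ spans the space. Infinitely many $\ell_j$ are then nonzero, so $\sigma_j<\bar\sigma$ for every $j\ge0$. It follows that $\bar M<\bar\sigma$ on the compact set $\mathcal C_1$, and $\gamma<\bar\sigma$.

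(ii) If $\mathcal C_1\ne\emptyset$, Brouwer's theorem applied to $p\mapsto\Lambda p/c(\Lambda p)$ gives a positive eigenvalue of $\Lambda$, hence a real zero larger than 1. Without such a zero, therefore, $\mathcal C_1$ is empty and $\gamma=\sigma$.

Conversely, let $a>1$ be a zero. An eigenvector with $\Lambda p=p/a$ can be scaled to lie in $\mathcal C_1$, and then $c_1(p)=1-1/a$. By (8), $M=\lim_tM_t(p)$ satisfies
$$M^2\ge|G^Tp|^2+\big((1-1/a)\sigma+M/a\big)^2.\tag{11}$$
Since $G^Tp\ne0$, this implies $M>\sigma$.

(iii) Here $\mathcal C$ is a ray, so (11) is an equality and $\gamma=M$. We have $p=-(a-1)/g$ and $\Gamma=g^2/(a^2-1)$. Lemma 2 gives
$$|G^Tp|^2=\frac{a-1}{a+1}(\bar\sigma^2-\sigma^2).$$
The square root of the right side of (11) is a contraction in $M$, so the nonnegative solution is unique. For $M=(\sigma+a\bar\sigma)/(1+a)$, the bracket in (11) equals $(a\sigma+\bar\sigma)/(1+a)$, and equality holds. ∎

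## Appendix IV: Proof of Lemma 3

By compactness, choose $t\ge1$ such that
$$\mu_1\sum_{j=1}^tc_j(p)>\gamma\,c(p)\qquad\text{for all }p\in\mathcal C\setminus\{0\}.\tag{12}$$
Suppose no plan exists. The tuples of leaf states produced under (10) then form a convex set disjoint from a product of copies of $\mathcal K$. The polar cone of $\mathcal K$ is $\mathcal C$. By separation, there are vectors $p_\alpha\in\mathcal C$ at the leaves, not all zero, with
$$\sum_{\alpha\text{ leaf}}p_\alpha^T\zeta(\alpha)\ge0\quad\text{whenever (10) holds}.$$

Working toward the root, define $\hat p_\alpha=F^Tp_\alpha$ and, at non-leaves, $p_\alpha=\sum_a\hat p_{\alpha a}$. Apply (7) with $\hat p_{\alpha a}$ on each edge and sum. The states at interior nodes cancel, leaving
$$\sum_{\alpha a}\big[\hat p_{\alpha a}^TGa-c_1(\hat p_{\alpha a})\,v(\alpha a)\big]\ge0.\tag{13}$$
Each $v(\alpha a)$ may tend to $-\infty$, so $c_1(\hat p_{\alpha a})\ge0$. Together with $\Lambda\hat p_{\alpha a}\in\mathcal C$, this implies $\hat p_{\alpha a}\in\mathcal C$. Backward induction thus places all these vectors in $\mathcal C$.

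Let $p=p_\emptyset$. Then $\sum_{|\alpha|=j}\hat p_\alpha=\Lambda^{j-1}p$, and $p\ne0$ because $\mathcal C$ is pointed. Let $V(\alpha)$ be the sum of
$$\hat p_{\alpha'a}^TGa+\sigma c_1(\hat p_{\alpha'a})\rho(\alpha'a)$$
over all strict descendants $\alpha'a$ of $\alpha$. Taking equality in (10) turns (13) into $\mu_1\sum_{j=1}^tc_j(p)\le V(\emptyset)$.

We claim that $V(\alpha)\le\rho(\alpha)M_{t-|\alpha|}(p_\alpha)$. This holds at the leaves. If it holds at the children of $\alpha$, then
$$V(\alpha)\le\sum_a\Big[|G^T\hat p_{\alpha a}|\,|a|+\rho(\alpha a)\big(\sigma c_1(\hat p_{\alpha a})+M_{t-|\alpha|-1}(\Lambda\hat p_{\alpha a})\big)\Big].$$
Since $|a|^2+\rho(\alpha a)^2=\rho(\alpha)^2$, the Cauchy–Schwarz inequality and (8) give the claim at $\alpha$. At the root we obtain $V(\emptyset)\le M_t(p)\le\gamma c(p)$, contradicting (12). ∎

## Appendix V: Proof of Lemma 4

Fix $\mu_1\in(\gamma,\mu)$ and take $t$ from Lemma 3. Rounding gives $L|a_k|\le|\omega_k|$ and $|e_k|\le\min(|\omega_k|,\eta\sqrt nL)$. Step 2 of Algorithm 1 thus contributes at most $C_0\eta L$ to $v_k$, with $C_0$ independent of $\eta$. Choose $\eta$ with $\mu_1+C_0\eta<\mu$, and fix a plan.

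The tree is finite, so every response in steps 2 to 4 vanishes after a fixed number $D_1$ of steps. An episode opens only if $L\le|\omega_{k_0}|/\eta$. Hence $v_k^{(1)}$ and the corresponding part of $\xi_k$ are bounded by $C_1\sum_{j=1}^{D_1}|\omega_{k-j}|$, with $C_1$ independent of $L$. Put
$$X_k^2=\sum_{j=1}^{D_1+D_2}|\omega_{k-j}|^2.$$
The Cauchy–Schwarz inequality gives $|v_k^{(2)}|\le C_2\eta'X_k$, where $C_2$ does not depend on $\eta'$, $D_2$ or $L$. Choose $\eta'$ with $\mu_1+C_0\eta+C_2\eta'<\mu$.

Step 6 cancels each forcing term of $\xi'$ within $D_2$ steps and leaves no lasting effect on $\xi$. So $|\xi_k|+|\xi'_k|+|v_k|\le CX_k$ uniformly in $L$, which proves the moment bound.

Now suppose $X_k\le L$. No episode that is still responding at time $k$ has left the tree. Episodes past their first $t$ inputs contribute nonpositive amounts. At most one episode is within its first $t$ inputs, and by (10) it contributes at most $\mu_1L-\sigma\sqrt{L^2-X_k^2}$. This quantity is positive, so the bound also holds when there is no such episode. Therefore
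$$v_k<\mu L-\sigma\sqrt{L^2-X_k^2}.$$
By (3), $y_{k+d}<\mu L$ whenever $X_k^2+Z_k^2\le L^2$. The tail bound follows with $D=n(D_1+D_2)+1$. ∎

## Appendix VI: Proof of Lemma 5

Say that a family of processes $Y_k$, indexed by δ, has *margin* $M\ge0$ if for all $\rho\in[0,1]$ and $\eta>0$,
$$\langle Y_k>(\eta-M\rho)L\rangle\le\delta^{\,1-\rho^2-o(1)}\qquad(\delta\to0).$$
A margin is unchanged by a time shift, and a finite supremum of margins is a margin. We use two further rules.

(a) Margins add under fixed nonnegative linear combinations. This is the union bound.

(b) If $Y_k+e_k$ has margin $M$, where $e_k\sim\mathcal N(0,\varsigma^2)$ is independent of $Y_k$, then $Y_k$ has margin $M'=\sqrt{M^2+\varsigma^2}$.

To prove (b), assume $\varsigma>0$ and put $\rho_1=\rho M/M'$, $\rho_2=\rho\varsigma/M'$. The events $Y_k>(\eta-M'\rho)L$ and $e_k\ge\varsigma\rho_2L$ are independent, and together they imply $Y_k+e_k>(\eta-M\rho_1)L$. The second has probability $\bar\Phi(\rho_2L)=\delta^{\rho_2^2+o(1)}$. Divide by it and use $\rho_1^2+\rho_2^2=\rho^2$.

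The constraint gives $y_k$ margin 0. By (3) and (b), $v_k$ has margin $\sigma$. If $\gamma=\sigma$, take $\theta_0=1$, and the lemma follows.

In general, let $p\in\mathcal C$ and iterate (7):
$$p^T\zeta_k+\sum_{j=0}^{t-1}(\Lambda^jp)^TG\omega_{k+j}=\sum_{j=1}^tc_j(p)v_{k+j}+(\Lambda^tp)^T\zeta_{k+t}.\tag{14}$$
The noise sum is symmetric and independent of $\zeta_k$. Also $\langle v_k\ge\epsilon\rangle\le2\delta$ by (3), and $\langle|\zeta_k|^2\rangle\le CJ$. Once $\eta L>c(p)\epsilon+1$, the union bound and Chebyshev's inequality give
$$\tfrac12\langle p^T\zeta_k>\eta L\rangle\le2t\delta+C|\Lambda^tp|^2J.$$
Since $t=\lceil L^3\rceil$, the factor $|\Lambda^tp|$ decays faster than every power of δ. So $p^T\zeta_k$ has margin $0=M_0(p)$.

Suppose $p^T\zeta_k$ has margin $M_i(p)$ for every $p\in\mathcal C$. By (a), the right side of (7) has margin $\sigma c_1(p)+M_i(\Lambda p)$. Apply (b), add over a decomposition of $p$, and take the supremum. This gives margin $M_{i+1}(p)$, completing an induction on $i$.

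If $\gamma>\sigma$, choose $i$ and $p\in\mathcal C_1$ with $M_i(p)>\mu$. Taking $\rho<1$ close to 1 shows that $\langle p^T\zeta_k>-\mu'L\rangle\to0$ for some $\mu'>\mu$. By (14), $\sum_{j=1}^tc_j(p)v_{k+j}$ differs from $p^T\zeta_k$ by a process whose average mean square is bounded in δ. This sum therefore exceeds $-\mu L$ with frequency tending to zero. Its weights have total at most 1, so normalizing them preserves the conclusion. ∎

## Appendix VII: Proof of Lemma 6

We use Sturm's theorem for the heat equation on the circle [15], [16]. It states that if a nonzero finite signed measure $\nu$ has at most $2m$ cyclic sign changes, then $\sum_je^{-\tau j^2}\hat\nu(j)e^{2\pi ijx}$ has at most $2m$ zeros, counted with multiplicity.

Let $k_\tau(x)=\sum_{j\ne0}e^{-\tau j^2}(2\pi j)^{-2r}e^{2\pi ijx}$. Applying Rolle's theorem $2r$ times gives the following consequence.

(Z) If such a $\nu$ has total mass zero, then $k_\tau*\nu$ plus any constant has at most $2m$ zeros, counted with multiplicity.

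Fix $\eta>0$, and minimize $\|\nu\|_\tau^2+2\eta\,\nu_-(\mathbb T)$ over the pairs $(\nu_+,\nu_-)$ allowed in the lemma. The penalty bounds both masses, so a minimizer exists by weak compactness. Write its $\nu_+$ as $\sum_{i=1}^{m'}a_i\boldsymbol\delta_{t_i}$, with $a_i>0$, distinct $t_i$ in cyclic order, and $1\le m'\le m$.

Let $U=k_\tau*\nu$. Transferring mass between atoms shows that all $U(t_i)$ are equal. Moving an atom shows that $U'(t_i)=0$. Thus $\phi=U(t_1)-U$ vanishes at least doubly at every $t_i$. The measure $\nu$ is nonzero and has at most $2m'$ sign changes. By (Z), these zeros are exactly double and there are no others, so $\phi$ has one sign. Since
$$0<\|\nu\|_\tau^2=\int U\,d\nu=\int\phi\,(d\nu_-+dx),$$
we have $\phi>0$ away from the $t_i$.

Next shrink $\nu_-$ proportionally, removing the same mass from $a_1$. Optimality gives $\int\phi\,d\nu_-\le-\eta\,\nu_-(\mathbb T)$, so $\nu_-=0$.

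Suppose $m'\ge2$, and let $\varsigma$ be the smallest gap between consecutive atoms. Put
$$\nu'=\sum_ia_i(\boldsymbol\delta_{t_i}-\boldsymbol\delta_{t_i-\varsigma}),\qquad \psi(x)=\phi(x)-\phi(x+\varsigma)=-(k_\tau*\nu')(x).$$
Assume $\nu'\ne0$. It has at most $2m'-1$ atoms, hence at most $2m'-2$ cyclic sign changes. By (Z), $\psi$ has at most $2m'-2$ zeros.

On the other hand, let $t_i'=t_{i+1}-\varsigma\in[t_i,t_{i+1})$. If $t_i'=t_i$, then $\psi$ vanishes at least doubly there. Otherwise $\psi(t_i)<0<\psi(t_i')$. Let the latter case occur $I$ times. If $I=0$, there are at least $2m'$ zeros. If $I>0$, the $2I$ points of alternating sign cut the circle into arcs, each containing an odd number of zeros. An arc containing $l$ of the multiple zeros thus contains at least $2l+1$ zeros, and the total is at least $2I+2(m'-I)=2m'$. Both cases contradict the previous bound.

Hence $\nu'=0$, so the atoms are equally spaced with equal weights $1/m'$. The same is trivially true for $m'=1$. The minimum value is therefore $e_\tau(m')\ge e_\tau(m)$, where
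$$e_\tau(m)=\sum_{j\ne0}e^{-\tau m^2j^2}(2\pi mj)^{-2r}.$$
Letting $\eta\to0$ shows that $\|\nu\|_\tau^2\ge e_\tau(m)$ for every allowed $\nu$. Finally, $\sqrt{e_\tau(m)}\uparrow\sqrt{\beta_r}\,m^{-r}$ as $\tau\downarrow0$. The convergence is uniform in $m$, because the limit tends to zero as $m\to\infty$. ∎

## Appendix VIII: Proof of Theorem 2

### A. Upper Bound

Fix $\mu>\gamma$ and $\kappa\in(0,1)$. With $D$ from Lemma 4, choose $L$ so that $\mathrm P\{\chi^2_D>L^2\}=\kappa\delta$. Then $L^2\sim2\log(1/\delta)$.

We add two trajectories. The first starts at zero, carries all the noise, and follows Algorithm 1. The second starts at $x_0$, has no noise, and is driven by a deterministic periodic $\tilde u$ of mean square $\mathcal P$. By Lemmas 1 and 4,
$$\sqrt J\le\sqrt{\mathcal P}+C.\tag{15}$$

If $r=0$, take $\tilde u=-\mu L\,H(1)^T/h^2$. The second output tends to $-\mu L$. As $\epsilon>0$, Lemma 4 gives $J_c\le\kappa\delta$, and $\mathcal P=\mu^2L^2/h^2$.

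If $r\ge1$, let $\varpi(z)=\sum_{l=0}^s\varpi_lz^{-l}$ have real coefficients, satisfy $\varpi(1)=1$, and vanish at the other $s$ zeros on the unit circle. Set $\varpi_l=0$ for $l>s$, and let $N=\lceil(s+1)/((1-\kappa)\delta)\rceil$. We prescribe the periodic predicted output
$$\mu L\,(-1+N\varpi_{k\bmod N}).$$
It equals $-\mu L$ except at no more than $s+1$ times per period, so $J_c\le(s+1)/N+\kappa\delta\le\delta$.

This output has mean zero. Its Fourier coefficient at $z_j=e^{2\pi ij/N}\ne1$ is $\mu L\varpi(z_j)$. Give $\tilde u$ the coefficients $\mu L\varpi(z_j)H(z_j)^*/|H(z_j)|^2$, and zero where $H(z_j)=0$. This real input produces the prescribed output in the steady state, and
$$\mathcal P=\mu^2L^2\sum_{-N/2<j\le N/2,\ H(z_j)\ne0}\frac{|\varpi(z_j)|^2}{|H(z_j)|^2}.$$
At $z=e^{i\varphi}$ with $0<|\varphi|\le\pi$, the ratio is at most $C\varphi^{-2r}$. It is asymptotic to $h^{-2}\varphi^{-2r}$ as $\varphi\to0$. Dominated convergence gives $\mathcal P\sim\beta_r\mu^2L^2N^{2r}/h^2$.

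The construction works for every $\delta\in(0,1)$. In both cases, insert $\mathcal P$ into (15) and let $\delta\to0$, then $\kappa\to0$ and $\mu\downarrow\gamma$.

### B. Lower Bound for r = 0

From now on, $L=\sqrt{2\log(1/\delta)}$ and $0<\mu<\gamma$. By the upper bound, it suffices to consider feasible policies with $J\le C\delta^{-2r}L^2$. Lemma 5 applies to them.

For $r=0$ we have $\langle\bar v_k^2\rangle=O(L^2)$. Lemma 5 and the Cauchy–Schwarz inequality yield
$$\limsup_T\frac1T\sum_{k<T}\mathrm E\bar v_k\le-(\mu-o(1))L.$$
For fixed δ, finiteness of $J$ gives $|\mathrm E\tilde u_k|=O(\sqrt k)$. By (4) and the stability of $H$, the average on the left differs from $H(1)\,T^{-1}\sum_{k<T}\mathrm E\tilde u_k$ by a term that vanishes as $T\to\infty$. Lemma 1 now gives $h\sqrt J\ge(\mu-o(1))L$. Let $\mu\uparrow\gamma$.

### C. Lower Bound for r ≥ 1

Let $\Delta=1-z^{-1}$ be the backward difference. By (5), $H=\Delta^r\tilde H$, where $\tilde H$ is stable and causal and $|\tilde H(1)|=h$. Put $f=\tilde H\tilde u$. Factoring $\Delta$ out of $\tilde H-\tilde H(1)$ gives a process $f'$ with
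$$v=\Delta^rf+v^0,\qquad f=\tilde H(1)\tilde u+\Delta f',\qquad\langle f_k'^2\rangle\le CJ.\tag{16}$$

Fix $W,\tau>0$, and let $N=\lfloor W/\delta\rfloor$. Consider the window of $N$ times starting at $k$, relabeled $l=0,\dots,N-1$. Below, $\langle\cdot\rangle$ averages over its starting time, and $o(1)$ refers to $\delta\to0$.

For a sequence $a$ on the window, write $[a]=N^{-1}\sum_la_l\boldsymbol\delta_{l/N}$. Let $\Delta_{\rm c}$ be the cyclic difference on the window, and set
$$\nu=[\Delta_{\rm c}^rf]/(\mu L).$$
This measure has total mass zero, and $\Delta_{\rm c}^rf_l=v_l-v_l^0$ for $l\ge r$. We bound $\|\nu\|_\tau$ from both sides.

*Step 1: the cost bounds the seminorm from above.* Since $|1-e^{-2\pi ij/N}|\le2\pi|j|/N$,
$$\|\nu\|_\tau\le\frac1{\mu LN^r}\Big(\sum_je^{-\tau j^2}\big|\widehat{[f]}(j)\big|^2\Big)^{1/2}.$$
Grouping frequencies modulo $N$ and using Parseval's identity gives, uniformly in $a$,
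$$\sum_je^{-\tau j^2}\big|\widehat{[a]}(j)\big|^2\le(1+o(1))\,\frac1N\sum_la_l^2.$$
Apply this to $a=\tilde H(1)\tilde u$. The other term of $f$ in (16) satisfies
$$\big|\widehat{[\Delta f']}(j)\big|\le\frac1N\Big(\frac{2\pi|j|}{N}\sum_l|f'_l|+|f'_{-1}|+|f'_{N-1}|\Big),$$
so it contributes $O(\sqrt J/N)$ on average. By Lemma 1,
$$\langle\|\nu\|_\tau\rangle\le\frac{(h+o(1))\sqrt J}{\mu LN^r}.\tag{17}$$

*Step 2: the constraint bounds it from below.* Call $l$ *exceptional* if $l<r$ or $v_l>\sqrt L$, and let $m\ge r$ be the number of such indices. By (3),
$$\langle v_k>\sqrt L\rangle\le\frac{\delta}{\bar\Phi((\epsilon-\sqrt L)/\sigma)}=(1+o(1))\delta.$$
Hence $\langle m\rangle\le r+W+o(1)$.

Put $a_l=\max(\sqrt L-v_l,0)/(\mu L)$. Up to signed atoms at the exceptional points,
$$\nu=-[a]+[\sqrt L-v^0]/(\mu L).\tag{18}$$
With $t$ and $\theta_j$ from Lemma 5, call $l$ *good* if $l<N-t$ and $\bar v_l\le-\mu L$. For good $l$ we have $\bar a_l=\sum_j\theta_ja_{l+j}\ge1$. Therefore
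$$\nu_0=\frac1N\sum_{l\text{ good}}\ \sum_{j=0}^t\frac{\theta_ja_{l+j}}{\bar a_l}\,\boldsymbol\delta_{(l+j)/N}$$
satisfies $0\le\nu_0\le[a]$. Each good $l$ contributes mass $1/N$ within distance $t/N$ of $l/N$, so
$$|\hat\nu_0(j)-\widehat{dx}(j)|\le\frac{\#\{l\text{ not good}\}}N+\frac{2\pi|j|(t+1)}N.$$

Define $\nu_1=dx-\nu_0+[\sqrt L-v^0]/(\mu L)$. Lemma 5, the relation $t/N\to0$ and the moment bound on $v^0$ give $|\hat\nu_1(j)|\le(1+|j|)Y$ for all $j$, with $\langle Y\rangle\to0$. Thus $\nu_2=\nu_1-\hat\nu_1(0)\boldsymbol\delta_0$ has total mass zero and $\langle\|\nu_2\|_\tau\rangle\to0$.

The index 0 is exceptional. By (18), $\nu-\nu_2$ equals $-([a]-\nu_0)-dx$ up to signed atoms at the $m$ exceptional points, and it has total mass zero. Lemma 6 applies to it, with any negative atoms absorbed into $\nu_-$. Jensen's inequality for $m\mapsto m^{-r}$ then gives
$$\langle\|\nu\|_\tau\rangle\ge\sqrt{\beta_r}\,(r+W)^{-r}-\varepsilon(\tau)-o(1).\tag{19}$$

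*Step 3: conclusion.* Combining (17) and (19),
$$\liminf_{\delta\to0}\frac{\delta^r\sqrt J}{L}\ge\frac\mu h\,W^r\Big(\sqrt{\beta_r}\,(r+W)^{-r}-\varepsilon(\tau)\Big).$$
Let $\tau\to0$, then $W\to\infty$, and then $\mu\uparrow\gamma$. Squaring gives the lower bound $c^*$. ∎
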